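# Open-Set Domain Adaptation Under Background Shift: An All-or-Nothing Law and a Complete Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier may meet a new class just as the distribution of its known classes changes. Finite-sample guarantees for this problem assume that some hypothesis separates the novel class from the known ones, and they either bound the capacity of the hypothesis class or fix a Gaussian model. We determine, for every hypothesis class, whether separability is enough.

The best worst-case limiting error is either $0$ or $1/2$. It is $0$ exactly when finitely many examples can, with positive probability, describe a region that has positive novel mass and source mass *exactly zero*. In that case constrained learning with zero empirical false positive rate succeeds, without knowing the novel class ratio $\alpha$ or the bound $C$ on the background density ratio. With $n$ examples, its precision and recall tend to one whenever $\alpha/C\gg \log^2 n/n$, which is optimal up to logarithms.

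The criterion shows that continuous scores of unlimited capacity are learnable, while closed halfspaces in Hilbert space are not.

## 1 Introduction

Suppose that a group of examples is common at deployment and was hardly seen in training. It may be a new class. It may also be a rare subtype of a known class that has become frequent. Telling these cases apart is the central difficulty of Open-Set Domain Adaptation (OSDA) under *background shift*, that is, under a change in the distribution of the known classes.

Chaudhari, Wald and Saria (2026) study this problem under two assumptions: the shifted background overlaps the source, and some hypothesis in a class $\mathcal H$ separates known from novel examples. Their method, CoLOR, trains several novelty heads. It keeps the one that flags the most target data, subject to a limit $\beta$ on the source false positive rate.

These assumptions identify the novel class when the distributions are known. For samples, the available guarantees cover classes of bounded Rademacher complexity (Wald and Saria, 2023) and a linear-Gaussian example. Three questions remain for expressive classes: *(i)* when do the assumptions permit learning at all? *(ii)* could another method, or a better choice of $\beta$, succeed where constrained learning fails? *(iii)* how rare may the novel class be?

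Our contributions answer these questions.

- **A characterization of learnability.** A class is learnable if and only if it has a *certificate scheme*, a form of sample compression with no false positives. Without one, no learner beats a coin flip in the worst case, even in the limit (Theorem 1). The main step extracts exact certificates from any test for novelty that has an asymptotic advantage, however small and however slowly attained.
- **Completeness of constrained learning.** Every learnable class is learned by the constrained rule with $\beta=0$, run over unions of certificates. The rule tolerates shrinking novel classes and growing shifts, nearly up to the statistical limit (Theorem 2 and Proposition 2).
- **Consequences for expressive models.** Continuous scores need no capacity bound. For general classes, it suffices to control capacity on the novel class alone. We also give natural classes for which separability fails to suffice, including a sharp threshold for Gaussian signals in infinite dimension (Corollaries 1 and 2).

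**Paper roadmap.** Section 3 defines the problem and states the characterization. Section 4 gives the learning rule, Section 5 applies the criterion, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Related Work

**Out-of-Distribution Detection.** Fang et al. (2022) and Garov and Chaudhuri (2025) study when novelties can be detected from source data alone. In that setting even a class of VC dimension one can be unlearnable. Our learner also sees unlabeled target data, whose known part has shifted.

**OSDA and PU-Learning Under Shift.** Blanchard et al. (2010) analyze constrained novelty detection with a fixed background, and Garg et al. (2022) treat label shift. Wald and Saria (2023) and Chaudhari et al. (2026) are the closest works, and the constrained rule we use comes from this line of research. Goldwasser et al. (2020) handle arbitrary shift by abstention, for classes of finite VC dimension. Klivans et al. (2026) relate rejecting individual points to rejecting a whole test distribution. Our passage from testing to detection is similar in spirit, but starts from a test with no sample-size bound.

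**Consistent Testing.** Le Cam and Schwartz (1960), Dembo and Peres (1994), and Devroye and Lugosi (2002) study which properties of a distribution can be decided in the limit. Ramdas (2026) characterizes sequential testability through countable families of finite-block tests. Such criteria concern gaps between expectations. We show that, for our problem, a gap forces an event of probability exactly zero.

**Compression and Universal Learning.** Bounded sample compression characterizes binary PAC learning (Littlestone and Warmuth, 1986; Moran and Yehudayoff, 2016). Benedek and Itai (1994) and Bousquet et al. (2021) characterize non-uniform forms of supervised learning. Our examples show that none of these criteria decides OSDA. Our proof uses two classical devices, the hybrid argument (Yao, 1982) and diagonalization against learners in the limit (Blum and Blum, 1975).

## 3 Problem Definition and Learnability

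### 3.1 Problem Definition

Let $\mathcal X$ be a Polish space. Distributions are Borel probability measures, and "measurable" means universally measurable. As in the theory of Chaudhari et al., we study the decision between known and novel.

A *hypothesis* is a pair $(K,F)$ of disjoint Borel sets, called its known and novel regions. An ordinary classifier has $K=\mathcal X\setminus F$. Allowing a gap also covers margin assumptions (Alon et al., 2021). A pair of distributions $(P,N)$ is *$\mathcal H$-separable* if $P(K)=N(F)=1$ for some $(K,F)\in\mathcal H$.

**Definition 1 (OSDA problem).** A problem $(P,B,N,\alpha)$ consists of a source distribution $P$, a background distribution $B$, a novel distribution $N$ and a ratio $\alpha\in[0,1]$. The target distribution is $Q=(1-\alpha)B+\alpha N$.

**Assumption 1 (overlap and separability).** $B\ll P$, and either $\alpha=0$ or $(P,N)$ is $\mathcal H$-separable.

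We read overlap as absolute continuity. Our lower bounds use only shifts with $B\le CP$ for some finite $C$. We include $\alpha=0$ because a detector must also cope with a shift that brings no new class.

A *learner* is a sequence of measurable maps $A_n:\mathcal X^n\times\mathcal X^n\times\mathcal X\to[0,1]$. Given independent samples of size $n$ from $P$ and $Q$, it flags $x$ with probability $A_n(x)$. Its risk, averaged over the samples, is
$$\mathcal R_n=(1-\alpha)\,\mathbb E\!\int A_n\,dB+\alpha\,\mathbb E\!\int(1-A_n)\,dN .$$

**Definition 2 (learnability).** $\mathcal H$ is *learnable* if some learner has $\mathcal R_n\to0$ on every problem satisfying Assumption 1. We also put
$$\mathcal R^*(\mathcal H)=\inf_{\text{learners}}\ \sup_{\text{problems}}\ \limsup_{n\to\infty}\mathcal R_n ,$$
where the supremum is over the same problems.

Convergence may be arbitrarily slow, and the learner need not output a member of $\mathcal H$. Coin flipping gives $\mathcal R^*\le1/2$.

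The following standard observation locates the difficulty.

**Proposition 1.** *There is one domain discriminator whose expected AUROC tends to $1$ on every problem with $B\ll P$, $N\perp P$ and $0<\alpha<1$. If a bound $B\le CP$ is known, thresholding it gives $\mathcal R_n\to0$.*

Ranking is therefore always possible. What can fail is the choice of a threshold when the size of the shift is unknown.

### 3.2 A Necessary and Sufficient Condition

A *relation with $k$ parameters*, $k\ge0$, is a measurable set $E\subseteq\mathcal X^k\times\mathcal X$. It maps a tuple $z$ of examples to the region $E(z)=\{x:(z,x)\in E\}$. One example is the line through two given points.

**Definition 3 (certificate).** The relation $E$ *certifies* $(P,N)$ if
$$(P+N)^k\big\{z:\ P(E(z))=0<N(E(z))\big\}>0 .$$
A *certificate scheme* for $\mathcal H$ is a sequence of relations $E_1,E_2,\dots$ such that each $\mathcal H$-separable pair is certified by at least one of them.

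To state the weakest form of success, consider measurable tests $\varphi_n:\mathcal X^n\times\mathcal X^n\to[0,1]$ for the presence of a novel class. For a fixed $\alpha_0\in(0,1]$, write
$$\Phi_n(S,N)=\int\varphi_n\,d\big(S^n\times((1-\alpha_0)S+\alpha_0N)^n\big).$$
This is the probability of an alarm when the source is $S$ and the target mixes $N$ into it.

**Theorem 1.** *For every hypothesis class $\mathcal H$, the following are equivalent.*

1. *$\mathcal R^*(\mathcal H)<1/2$.*
2. *There are tests $\varphi_n$ and constants $\alpha_0\in(0,1]$, $c\in[0,1)$ such that, for every separable $(P,N)$ and every $\delta\in[0,1)$,*
$$\liminf_{n}\Phi_n\big((1-\delta)P+\delta N,\,N\big)>c\quad\Longleftrightarrow\quad\delta=0 .\tag{1}$$
3. *There are a supervised learner and a positive sequence $\rho_n\to0$ with the following property. For every separable $(P,N)$, given $n$ examples from each distribution, the expected false positive rate is $O(\rho_n)$ and the expected recall has positive lower limit. Constants may depend on the pair.*
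4. *$\mathcal H$ has a certificate scheme.*
5. *$\mathcal H$ is learnable.*

*In particular, $\mathcal R^*(\mathcal H)\in\{0,1/2\}$.*

Condition 2 asks only whether $N$ is new or was a subtype of the source. It concerns one ratio $\alpha_0$ and accepts any advantage. Its shifts merely change the proportions of two latent subtypes.

Condition 4 involves no limit, background or novel class ratio. A region of source mass zero has no false positives under any admissible shift.

Condition 3 links OSDA to supervised learning. Together with Theorem 2, it shows that any guaranteed rate for false positives, however slow, can be improved to nearly $1/n$, with recall tending to one.

## 4 Constrained Learning over Certificates

Fix relations $E_1,E_2,\dots$, where $E_r$ has $k_r$ parameters.

> **Algorithm 1.** *Input:* $2n$ source examples, $2n$ target examples, and an integer budget $L\ge1$.
>
> 1. Split each sample into a building half and a validation half.
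> 2. Let $\mathcal G$ consist of all unions $E_{r_1}(z_1)\cup\dots\cup E_{r_s}(z_s)$, $s\ge0$, with $\sum_i(r_i+k_{r_i})\le L$. The entries of each $z_i$ are building points from either domain.
> 3. Among the members of $\mathcal G$ that contain no source validation point, return a set $\hat G$ containing the most target validation points. Break ties by a fixed order of descriptions.

Put
$$\beta_n=\frac{L\ln(2n+3)+\ln n}{n},\qquad \omega=\sup\{B(A):P(A)\le\beta_n\},$$
$$\varepsilon_n=\mathbb E\min\{1-N(G):G\in\mathcal G,\ P(G)=0\}.$$

**Theorem 2.**

*(a) For any relations and any problem, $\mathbb E\,P(\hat G)\le2\beta_n$ and*
$$\mathcal R_{2n}\le\alpha\varepsilon_n+2\omega+3\sqrt{(\alpha+\omega)\beta_n}+4\beta_n .\tag{2}$$

*(b) Suppose the relations form a certificate scheme for $\mathcal H$, and fix a separable pair $(P,N)$. If $L=L_n\to\infty$ and $n\alpha_n\to\infty$, then $\varepsilon_n\to0$, uniformly over all backgrounds.*

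*(c) With such a scheme and $L_n=\lceil\ln(n+1)\rceil$, Algorithm 1 learns $\mathcal H$. Moreover, suppose $B_n\le C_nP$ and*
$$\frac{\alpha_n}{C_n}\cdot\frac{n}{\log^2n}\to\infty .$$
*Then for each fixed separable $(P,N)$, the risk on $(P,B_n,N,\alpha_n)$ is $o(\alpha_n)$. The risk is also $o(\alpha_n)$ uniformly over problems with no novel class and density ratio at most $C_n$.*

When the novel class is present, risk $o(\alpha_n)$ implies that precision and recall both tend to one in probability. The algorithm is told neither $\alpha_n$ nor $C_n$. The condition on their ratio cannot be improved beyond logarithms.

**Proposition 2.** *Fix a separable pair $(P,N)$, $\alpha\in(0,1)$ and $C\ge1$. There is a problem with no novel class and density ratio at most $C$ such that every learner has $\mathcal R_n\ge\frac\alpha2(1-\alpha/C)^n$, either on that problem or on $(P,P,N,\alpha)$.*

Thus all nontrivial learnable classes share the boundary $\alpha/C\approx1/n$, up to logarithms.

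These results also answer, at the level of consistency, the question of Chaudhari et al. about selecting $\beta$. If any selection procedure works, then zero empirical false positive rate works over a family extracted from that procedure. The family matters: an interpolating class can flag the whole target sample without flagging any source point.

## 5 Which Expressive Classes Are Learnable?

A tuple is *shattered* by $\mathcal H$ if each assignment of its entries to known and novel is realized by some hypothesis. In part (b) below, we assume that the tuples realizing a given assignment form a measurable set. This holds when $\mathcal H$ is countable or has a Borel parametrization by a Polish space.

**Corollary 1.**

*(a) The class of all detectors $\mathbf 1[h(x)>0]$ with $h$ continuous is learnable.*

*(b) Suppose that for each $N$ carried by a novel region of $\mathcal H$, there is an $m$ such that $m$ draws from $N$ fail to be shattered with positive probability. Then $\mathcal H$ is learnable.*

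*(c) Countable unions of learnable classes are learnable. If $\mathcal H$ is learnable, so is the class of all $(\bigcap_iK_i,\bigcup_iF_i)$ with $(K_1,F_1),(K_2,F_2),\ldots\in\mathcal H$.*

*(d) Given countably many learners, one instance of Algorithm 1 learns every class on which at least one of them has worst-case limiting risk below $1/2$.*

Part (a) covers neural networks with continuous activations, of all sizes at once. Part (b) covers finite VC dimension, and it also allows $\mathcal H$ to shatter arbitrarily large samples of the source and the background. Part (c) allows an unknown number of novel classes. Part (d) selects among methods without any novel labels.

For impossibility, it suffices to find a random novel class whose finite samples lie in no fixed source-null set.

**Lemma 1.** *Let $P$ be fixed and let $N_\theta$ be a random distribution such that $(P,N_\theta)$ is almost surely $\mathcal H$-separable. If $\mathbb E_\theta[N_\theta^\ell]\ll P^\ell$ for all $\ell\ge1$, then $\mathcal R^*(\mathcal H)=1/2$.*

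**Corollary 2.** *In (a) and (b), each known region is the complement of the novel region.*

*(a) On $[0,1]\times\mathbb R$, the class whose novel regions are graphs of polynomials is learnable. For graphs of real entire functions, $\mathcal R^*=1/2$.*

*(b) On $\ell^2$, the class of novel regions $\{\langle w,x\rangle>b\}$ is learnable. For the regions $\{\langle w,x\rangle\ge b\}$, $\mathcal R^*=1/2$.*

*(c) On $\mathbb R^{\mathbb N}$, let $P=\bigotimes_i\mathcal N(0,1)$ and $N_s=\bigotimes_i\mathcal N(s_i\eta_i,1)$, where $\eta_i\in[0,1]$ and $s\in\{\pm1\}^{\mathbb N}$. Some class separates all pairs $(P,N_s)$ if and only if $\sum\eta_i^2=\infty$. Some learnable class separates them all if and only if $\sum\eta_i^4=\infty$.*

The two classes in (b) realize the same labelings of every finite set. Hence learnability cannot be decided by VC dimension, by the trees of universal learning, or by any other criterion based only on finite labelings.

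In (c), with $\eta_i=i^{-\kappa}$, separability holds up to $\kappa=1/2$ and learnability only up to $\kappa=1/4$. Here the learner must handle all distributions that the class separates, including non-Gaussian ones.

## 6 Limitations and Future Work

Our results are statistical. Algorithm 1 searches $n^{O(L_n)}$ descriptions, and we make no polynomial-time claim. The speed at which $\varepsilon_n$ vanishes depends on $(P,N)$ and on the scheme, and it may be very slow. Finding short certificates in learned representations is therefore the main practical question.

The theory also assumes exact separability. It would be useful to find a counterpart of Theorem 1 in which the novel region has a small, known source mass.

## A Appendix

### A.1 Notation and Standard Facts

We use the following facts about Polish spaces.

- Fubini's theorem holds for bounded universally measurable functions, and their partial integrals are universally measurable.
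- Finite Borel measures are outer regular by open sets and inner regular by compact sets.
- A tight sequence has a weakly convergent subsequence, and products of weakly convergent sequences converge weakly.
- If $\mu_t\to\mu$ weakly and $\psi$ is bounded and lower semicontinuous (lsc), then $\int\psi\,d\mu\le\liminf\int\psi\,d\mu_t$.

A measurable set $W\subseteq\mathcal X^m$ has $m$ *views*. These are the relations obtained by treating one coordinate as $x$ and the others as parameters.

A *moment of degree $m$* is a functional
$$G(\nu_1,\nu_2)=\int\psi\,d(\nu_1^m\times\nu_2^m),$$
whose kernel $\psi:\mathcal X^{2m}\to[0,1]$ is measurable and takes finitely many values. By coupling, for any distribution $R$,
$$|G((1-\delta)\nu_1+\delta R,\nu_2)-G(\nu_1,\nu_2)|\le m\delta .\tag{3}$$

### A.2 From Tests to Certificates

Fix tests satisfying (1). Replacing $\varphi_n$ by $\lceil n\varphi_n\rceil/n$ preserves (1), so assume that each $\varphi_n$ takes finitely many values. Expanding the mixture in the target coordinates shows that $\Phi_n$ is then a moment of degree $2n$.

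For $m\ge2n$, the *$n$-pattern* of $x\in\mathcal X^m$ is the list of values $\varphi_n(x_{i_1},\dots,x_{i_{2n}})$ over all sequences of distinct indices. A *pattern set* is the set of $m$-tuples with a given $n$-pattern. Let $\mathcal E$ consist of all views of all pattern sets, for all $n$ and $m$. This family is countable and depends only on the tests.

**Proposition 3.** *$\mathcal E$ is a certificate scheme for $\mathcal H$.*

*Proof sketch.* Suppose a separable pair has no certificate. Then known examples can reproduce any finite pattern made by novel examples (Lemma 2). We turn this into a known distribution that imitates the novel one at a prescribed sample size (Lemma 3).

Now add a little novel mass to the source, and choose a sample size at which the alarm probability has fallen nearly to $c$. Replace the added mass by its imitation. The class is novel again, but the alarm probability at that size stays low. Repeating this and passing to a limit gives one separable pair on which the test fails infinitely often. The full proof follows the two lemmas.

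**Lemma 2 (replacement).** *Suppose no view of $W\subseteq\mathcal X^m$ certifies $(P,N)$. Let $I\subseteq[m]$, and let $\mu\ll(P+N)^I$ be a finite measure. If $(\mu\times N^{I^c})(W)>0$, then $(\mu\times P^{I^c})(W)>0$.*

*Proof.* Replace the factors indexed by $I^c$ one at a time. At a given step, let $E$ be the view for the coordinate being replaced. Let $\nu\ll(P+N)^{m-1}$ be the current measure on the other coordinates.

By induction, $\int N(E(z))\,d\nu(z)>0$. Since $E$ does not certify $(P,N)$, we have $P(E(z))>0$ for $\nu$-almost every $z$ with $N(E(z))>0$. Hence $\int P(E(z))\,d\nu(z)>0$. ∎

**Lemma 3 (imitation).** *Suppose no member of $\mathcal E$ certifies $(P,N)$. Let $\tilde P\ll P$ and $\tilde N\ll N$ be distributions. Fix moments $G_1,\dots,G_q$, an integer $n$, and $\delta,\gamma\in(0,1)$. There are distributions $P'\ll P$, $N'\ll N$ and $R\ll P$ such that*
$$|G_j(P',N')-G_j(\tilde P,\tilde N)|\le\gamma\qquad(j\le q),$$
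$$\big|\Phi_n((1-\delta)P'+\delta R,\,N')-\Phi_n((1-\delta)\tilde P+\delta\tilde N,\,\tilde N)\big|\le\gamma .$$

*Proof.* For a kernel $\psi$ of arity $d$, a word $w\in\{1,2,3\}^d$ and a triple of distributions $\nu=(\nu_1,\nu_2,\nu_3)$, put
$$I_{\psi,w}(\nu)=\int\psi\,d(\nu_{w_1}\times\dots\times\nu_{w_d}).$$
Each $G_j(\nu_1,\nu_2)$ is such an integral, with a word that avoids the letter $3$. The quantity $\Phi_n((1-\delta)\nu_1+\delta\nu_3,\nu_2)$ is a convex combination of such integrals with $\psi=\varphi_n$. Its coefficients depend only on $n$, $\delta$ and $\alpha_0$.

This gives a finite list of pairs $(\psi,w)$. Let $\mu=(\tilde P,\tilde N,\tilde N)$. It suffices to find $\nu=(P',N',R)$ with $|I_{\psi,w}(\nu)-I_{\psi,w}(\mu)|\le\gamma$ for each listed pair.

**Step 1: an accurate finite pattern.** Draw a $3\times M$ array with independent entries $x_{u,i}\sim\mu_u$. Let $U_{\psi,w}$ be the average of $\psi(x_{w_1,i_1},\dots,x_{w_d,i_d})$ over distinct $i_1,\dots,i_d\in[M]$. Its mean is $I_{\psi,w}(\mu)$. Terms with disjoint index sets are independent, so its variance is at most $d^2/M$.

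Take $M$ so large that $d^2/M\le\gamma/3$ for each listed pair and that, with positive probability,
$$|U_{\psi,w}-I_{\psi,w}(\mu)|\le\gamma/3\quad\text{for all listed pairs.}\tag{4}$$

Partition the arrays into finitely many cells by recording two things:

- the $n$-pattern of all $3M$ entries;
- the values of the kernels of $G_1,\dots,G_q$ on all tuples of distinct positions in the first two rows.

Every term of every $U_{\psi,w}$ is constant on each cell. So (4) holds throughout some cell $A$ of positive probability. This cell has the form $A=W\cap(V\times\mathcal X^M)$, where $W$ is a pattern set and $V\subseteq\mathcal X^{2M}$ constrains only the first two rows.

**Step 2: drawing the third row from the source.** Apply Lemma 2 to $W$, placing on the first two rows the restriction of $\tilde P^M\times\tilde N^M$ to $V$. Its premise holds because $\tilde N\ll N$. We obtain
$$\Lambda(A)>0,\qquad\text{where }\Lambda=\tilde P^M\times\tilde N^M\times P^M .$$

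**Step 3: passing to a box.** Choose a finite disjoint union $A'$ of Borel product sets with $\Lambda(A\triangle A')\le\gamma\Lambda(A)/6$. Then $\Lambda(A')\ge\Lambda(A)/2$, so $\Lambda(A'\setminus A)\le(\gamma/3)\Lambda(A')$. Hence one of these product sets, $D=\prod_{u,i}D_{u,i}$, has $\Lambda(D)>0$ and $\Lambda(A\mid D)\ge1-\gamma/3$.

Let $\lambda_{u,i}$ be the $(u,i)$ factor of $\Lambda$ conditioned on $D_{u,i}$. Then $\Lambda(\cdot\mid D)=\prod_{u,i}\lambda_{u,i}$. Define $\nu_u=\frac1M\sum_i\lambda_{u,i}$. We have $\nu_1,\nu_3\ll P$ and $\nu_2\ll N$.

**Step 4: comparing the integrals.** By multilinearity, $I_{\psi,w}(\nu)$ is the average, over all $(i_1,\dots,i_d)\in[M]^d$, of
$$\int\psi\,d(\lambda_{w_1,i_1}\times\dots\times\lambda_{w_d,i_d}).$$
Restricting the average to distinct indices changes it by at most $d^2/M\le\gamma/3$. For distinct indices, the integral is the expectation under $\Lambda(\cdot\mid D)$ of the corresponding term of $U_{\psi,w}$. It is therefore within $\gamma/3$ of that term's constant value on $A$. Together with (4), the total error is at most $\gamma$. ∎

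*Proof of Proposition 3.* Suppose $(K,F)\in\mathcal H$ separates $(P,N)$ and no member of $\mathcal E$ certifies this pair. A *constraint* is an inequality $G<b$, where $G$ is a moment with an lsc kernel.

We construct distributions $P_t\ll P$ and $N_t\ll N$, together with increasing finite lists $\mathcal C_t$ of constraints satisfied by $(P_t,N_t)$. Start with $(P_0,N_0)=(P,N)$ and $\mathcal C_0=\emptyset$.

**The next pair.** At stage $t\ge1$, choose $\gamma\in(0,1/t)$ such that $G(P_{t-1},N_{t-1})+2\gamma<b$ for every constraint in $\mathcal C_{t-1}$. Choose $\delta\in(0,1)$ such that $m\delta\le\gamma$ for every degree $m$ in that list.

The pair $(P_{t-1},N_{t-1})$ is separated by $(K,F)$. Since $\delta>0$, condition (1) gives an $n_t\ge t$ with
$$\Phi_{n_t}\big((1-\delta)P_{t-1}+\delta N_{t-1},\,N_{t-1}\big)<c+1/t .$$
Apply Lemma 3 to $(P_{t-1},N_{t-1})$, the moments in $\mathcal C_{t-1}$, and $n_t,\delta,\gamma$. Set
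$$P_t=(1-\delta)P'+\delta R,\qquad N_t=N' .$$
By Lemma 3 and (3), all old constraints still hold. Also $\Phi_{n_t}(P_t,N_t)<c+2/t$.

**The new constraints.** Write the kernel of $\Phi_{n_t}$ as a finite sum $\sum_jv_j\mathbf 1_{A_j}$ with $v_j\ge0$. For open sets $O_j\supseteq A_j$, the function $\min\{1,\sum_jv_j\mathbf 1_{O_j}\}$ is an lsc kernel that dominates it everywhere. Let $\bar\Phi_t$ be the associated moment. By outer regularity, we can choose the $O_j$ so that $\bar\Phi_t(P_t,N_t)<c+2/t$.

By inner regularity, choose compact sets $K_t\subseteq K$ and $F_t\subseteq F$ with $P_t(K_t)>1-1/t$ and $N_t(F_t)>1-1/t$. Form $\mathcal C_t$ by adding the three constraints
$$\bar\Phi_t(\nu_1,\nu_2)<c+2/t,\qquad \nu_1(\mathcal X\setminus K_t)<1/t,\qquad \nu_2(\mathcal X\setminus F_t)<1/t .$$
The last two kernels are indicators of open sets, so they are lsc.

**The limit.** The constraints added at stage $t$ hold at all later stages. The last two therefore make both $(P_t)$ and $(N_t)$ tight. Pass to a subsequence along which they converge weakly to $P_\infty$ and $N_\infty$. By lower semicontinuity, the limit satisfies every constraint with "$\le$" in place of "$<$".

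It follows that $P_\infty(K)=N_\infty(F)=1$, so the limit pair is separable. Moreover,
$$\Phi_{n_t}(P_\infty,N_\infty)\le\bar\Phi_t(P_\infty,N_\infty)\le c+2/t\qquad\text{for all }t.$$
Since $n_t\to\infty$, this contradicts (1) with $\delta=0$. ∎

### A.3 Proof of Theorem 2

A certificate promises only a positive amount of novel mass. We first show that certificates exhaust the novel class.

**Lemma 4.** *Let $(E_r)$ be a certificate scheme for $\mathcal H$ and let $(P,N)$ be separable. Draw $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim N$ independently. Let $T_t$ be the union of the $P$-null regions $E_r(z)$, where $r\le t$ and the entries of $z$ lie in $\{X_i,Y_i:i\le t\}$. Then $P(T_t)=0$ and $\mathbb E\,N(T_t)\to1$.*

*Proof.* The union is finite, so it is $P$-null. Put $\mu=(P+N)/2$ and
$$u_r(x)=\mu^{k_r}\{z:x\in E_r(z),\ P(E_r(z))=0\},\qquad D=\{x:u_r(x)=0\text{ for all }r\}.$$

Suppose $N(D)>0$. Then $(P,N(\cdot\mid D))$ is separable, so some $E_r$ certifies it. Since $P+N(\cdot\mid D)\ll\mu$, the tuples with $P(E_r(z))=0<N(E_r(z)\cap D)$ have positive $\mu^{k_r}$-measure. By Fubini, $\int_Du_r\,dN>0$, a contradiction. Thus $N(D)=0$.

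Fix $x\notin D$ and an $r$ with $u_r(x)>0$. Choosing between $X_i$ and $Y_i$ by independent fair coins gives an i.i.d. sequence from $\mu$. Disjoint blocks of length $k_r$ independently produce a $P$-null region containing $x$, each with probability $u_r(x)$. So $x\in\bigcup_tT_t$ almost surely. Integrate over $x\sim N$ and use monotone convergence. ∎

*Proof of Theorem 2.* **(a)** Encode a member of $\mathcal G$ by writing each $r_i$ in unary, with a distinct last symbol, followed by the indices of $z_i$. After padding, this is a word of length $L$ over $2n+3$ symbols. Hence $|\mathcal G|e^{-n\beta_n}\le1/n$.

Condition on the building halves. A set with $P(G)>\beta_n$ avoids the source validation sample with probability at most $e^{-n\beta_n}$. So $P(\hat G)\le\beta_n$ with probability at least $1-1/n$, which gives $\mathbb E\,P(\hat G)\le2\beta_n$.

Each $G$ with $P(G)\le\beta_n$ has $Q(G)\le\alpha+\omega$. Apply Bernstein's inequality and a union bound. With probability at least $1-2/n$, the target validation frequency of every such $G\in\mathcal G$ is within
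$$\Delta=\sqrt{2(\alpha+\omega)\beta_n}+\beta_n$$
of $Q(G)$.

Let $G^*$ maximize $N(G)$ among the $P$-null members of $\mathcal G$, which include $\emptyset$. Almost surely, $G^*$ contains no source validation point. On the two good events, $Q(\hat G)\ge\alpha N(G^*)-2\Delta$. The error of $\hat G$ is then
$$2(1-\alpha)B(\hat G)+\alpha-Q(\hat G)\ \le\ 2\omega+\alpha(1-N(G^*))+2\Delta .$$
Take expectations and use $3/n\le2\beta_n$ to obtain (2).

**(b)** Fix $t$. Condition on which target building points are novel, and suppose there are at least $t$ of them. The first $t$ source points and the first $t$ novel points then define a copy of $T_t$. Its description length is at most $\sum_{r\le t}(2t)^{k_r}(r+k_r)$. So for all large $n$ it belongs to $\mathcal G$, and
$$\varepsilon_n\le1-\mathbb E\,N(T_t)+\Pr[\mathrm{Bin}(n,\alpha_n)<t].$$
This bound does not involve the background. Let $n\to\infty$ and then $t\to\infty$.

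**(c)** Here $\beta_n=O(\log^2n/n)$. For a fixed problem, $B\ll P$ gives $\omega\to0$. The term $\alpha\varepsilon_n$ is zero if $\alpha=0$, and tends to zero by (b) otherwise. For odd sample sizes, discard one example from each domain.

If $B_n\le C_nP$, then $C_n\ge1$ and $\omega\le C_n\beta_n=o(\alpha_n)$. Also $n\alpha_n\to\infty$, so (b) and (2) give risk $o(\alpha_n)$. With no novel class, (2) gives risk at most $9C_n\beta_n=o(\alpha_n)$. ∎

### A.4 Proof of Theorem 1

Proposition 3 gives $2\Rightarrow4$, and Theorem 2(c) gives $4\Rightarrow5$. The implication $5\Rightarrow1$ is immediate. Theorem 2 with $\alpha=1$ and $B=P$ gives $4\Rightarrow3$. Two implications remain.

**$1\Rightarrow2$.** Take a learner whose limiting risk is at most $c<1/2$ on every problem, and fix $\alpha_0\in(2c,1)$. Let $\varphi_{n+1}$ train $A_n$ on $n$ points from each domain and evaluate it at the remaining target point. On any problem, $|\mathbb E\varphi_{n+1}-\alpha|\le\mathcal R_n$.

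For $\delta=0$, the data come from $(P,P,N,\alpha_0)$. The lower limit in (1) is then at least $\alpha_0-c>c$. For $\delta>0$, the source $S=(1-\delta)P+\delta N$ satisfies $(1-\alpha_0)S+\alpha_0N\le S/\delta$. The data therefore come from a problem with $\alpha=0$, and the lower limit is at most $c$.

**$3\Rightarrow2$.** Take $\alpha_0=1$ and $c=0$. Choose integers $\ell_n\le n$ with $\ell_n\to\infty$ and $\ell_n\rho_n\to0$. Given $2n$ or $2n+1$ source points $x_i$ and as many target points $y_i$, train the supervised learner $A_n$ on the first $n$ of each. Use the test
$$A_n(y_{n+1})\prod_{i=1}^{\ell_n}\big(1-A_n(x_{n+i})\big).$$
Let $S$ be the source, and put $p=\int A_n\,dS$ and $q=\int A_n\,dN$. The alarm probability is $\mathbb E[q(1-p)^{\ell_n}]$.

For $\delta=0$, this is at least $\mathbb Eq-\ell_n\mathbb Ep$, which has positive lower limit. For $\delta>0$, we have $q\le p/\delta$, so it is at most $1/(\delta\ell_n)\to0$. ∎

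### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $g=dQ/d(P+Q)$. This is the regression function of the domain label when the domain is chosen by a fair coin. Stone (1977) gives a regression estimator that is $L^1$-consistent for every distribution on $\mathbb R\times\{0,1\}$. Composing it with a Borel injection $\mathcal X\to\mathbb R$ gives $\hat g_n\to g$ in probability under $P+Q$, and hence under $B$ and $N$.

Since $N$ is carried by a $P$-null set, $g=1$ holds $N$-almost surely. The set $\{g=1\}$ is $P$-null, so $g<1$ holds $B$-almost surely. This proves the AUROC claim. If $B\le CP$, then $g\le C/(C+1)$ holds $B$-almost surely. Any threshold strictly between that value and $1$ works. ∎

*Proof of Proposition 2.* Let $\delta=\alpha/C$, $S=(1-\delta)P+\delta N$ and $Q=(1-\alpha)P+\alpha N$. Then $Q\le CS$. Consider the problem with source $S$, background $Q$ and no novel class.

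Let $q$ be the expected target mass that the learner flags on $(P,P,N,\alpha)$. Its risk there is at least $\alpha-q$. Since $S^n\ge(1-\delta)^nP^n$, its risk on the other problem is at least $(1-\delta)^nq$. One of these is at least $\frac\alpha2(1-\delta)^n$. ∎

### A.6 Proofs for Section 5

*Proof of Corollary 1.*

(a) Use a countable base of open sets, with no parameters. An open novel region $F$ is a countable union of basic sets. If $P(F)=0$ and $N(F)=1$, all of these sets are $P$-null and one has positive $N$-mass.

(b) For $I\subseteq[m]$, let $W_{m,I}$ be the set of tuples for which no hypothesis places the entries in $I$ in its novel region and the others in its known region. For a separable pair, the assumption gives $m$ and $I$ with $N^m(W_{m,I})>0$. Separability gives $(N^I\times P^{I^c})(W_{m,I})=0$. By Lemma 2, some view of $W_{m,I}$ certifies the pair. There are countably many such views.

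(c) For the first claim, take the union of the schemes. For the second, some $F_i$ has $N(F_i)>0$. The pair $(P,N(\cdot\mid F_i))$ is $\mathcal H$-separable, and a relation that certifies it also certifies $(P,N)$.

(d) The tests in the proof of $1\Rightarrow2$, and hence the family $\mathcal E$, depend only on the learner. Run Algorithm 1 on the union of these families. ∎

*Proof of Lemma 1.* Fix a relation $E$ with $k$ parameters, and let
$$Z=\{(z,x)\in E:P(E(z))=0\}.$$
By Fubini, $P^{k+1}(Z)=0$. Let $Z'\supseteq Z$ be a Borel set that is $P^{k+1}$-null.

If $E$ certifies $(P,N_\theta)$, then $((P+N_\theta)^k\times N_\theta)(Z')>0$. Expand this product and average over $\theta$. Up to a permutation of coordinates, each term becomes $P^{k+1-\ell}\times\mathbb E_\theta[N_\theta^\ell]$, which vanishes on $Z'$. So $E$ almost surely fails to certify $(P,N_\theta)$.

The same then holds simultaneously for any countable family of relations. There is no certificate scheme, and Theorem 1 applies. ∎

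*Proof of Corollary 2.*

(a) Two distinct graphs of degree at most $d$ share at most $d$ points. Such graphs therefore shatter no $d+2$ points, and Corollary 1(b,c) gives the first claim.

For the second, let $P=\mathrm{Unif}[0,1]\times\mathcal N(0,1)$. Let $f(t)=\sum_{i\ge0}\xi_it^i/i!$ with independent standard normal $\xi_i$. This function is almost surely entire. Let $N_f$ be the law of $(t,f(t))$ for uniform $t$. The graph of $f$ carries $N_f$ and is $P$-null.

For distinct $t_1,\dots,t_\ell$, the vector $(f(t_j))_{j\le\ell}$ has a density. Indeed, given the other coefficients, it is an invertible affine image of $(\xi_0,\dots,\xi_{\ell-1})$. Thus $\mathbb E[N_f^\ell]\ll P^\ell$, and Lemma 1 applies.

(b) The first claim follows from Corollary 1(a). For the second, map the strip into $\ell^2$ by
$$\Psi(t,y)=(2^{-i}t^iy^j)_{i\ge0,\ 0\le j\le2}.$$
Write $-(y-f(t))^2=\sum_{i,j}c_{ij}t^iy^j$. Since $f$ and $f^2$ are entire, $w=(2^ic_{ij})$ lies in $\ell^2$. The inequality $\langle w,\Psi(t,y)\rangle\ge0$ holds exactly on the graph of $f$. Absolute continuity passes to images, so the images of $P$ and $N_f$ satisfy Lemma 1.

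(c) The first equivalence is Kakutani's (1948) dichotomy for Gaussian products. The fourth-power calculation below is classical in signal detection; see also Lev et al. (2013).

Suppose $\sum\eta_i^4<\infty$, and draw the signs uniformly. Let $Z_d$ be the density of $\mathbb E_s[N_s^\ell]$ with respect to $P^\ell$ on the first $d$ coordinates of each example. It is a martingale, and
$$\mathbb E_{P^\ell}Z_d^2=\prod_{i\le d}\cosh(\ell\eta_i^2)\le\exp\Big(\tfrac{\ell^2}2\sum_i\eta_i^4\Big).$$
It is thus uniformly integrable, so $\mathbb E_s[N_s^\ell]\ll P^\ell$. By Lemma 1, no class separating all the pairs is learnable.

Suppose instead that $v_d=\sum_{i\le d}\eta_i^4\to\infty$. The statistic
$$J_d=v_d^{-1}\sum_{i\le d}\eta_i^2(x_i^2-1)$$
has mean $0$ under $P$ and mean $1$ under every $N_s$. Its variance is at most $6/v_d$ in each case. Choose $d_j$ with $v_{d_j}\ge2^j$. By Chebyshev's inequality and Borel–Cantelli, the set $F=\{J_{d_j}\to1\}$ satisfies $P(F)=0$ and $N_s(F)=1$ for all $s$. The class consisting of the single hypothesis $(\mathcal X\setminus F,F)$ separates every pair, and $F$ itself is its certificate scheme. ∎
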